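# Efficient Inference on Partially Identified Functionals of Weakly Identified Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable and proximal causal analyses target a linear functional of a solution to a conditional moment restriction. If the solution is not unique, the functional may be identified only up to an interval. Even when it is point identified, it has many influence functions, and the meaning of efficiency has been unclear. We determine the asymptotic power envelope for one-sided tests about an endpoint of the identified interval, among tests that are asymptotically valid uniformly over all distributions. We assume bounded moment functions, a known compact convex class of candidate solutions with entropy exponent below two, and nondegenerate variances at the distribution where power is evaluated. The envelope is that of a Gaussian testing problem whose null hypothesis is a union of convex sets. It is trivial if the dual program has no solution. Otherwise, under an approximation condition on the dual solutions and a conditional entropy condition, a single uniformly valid test attains it at a prespecified local distance, up to an arbitrarily small loss, at all such distributions simultaneously. No source condition, completeness or uniqueness is needed. The envelope is in general not described by a variance. In an example with $k$ unidentified directions, all influence functions have variance between 1 and 2, yet the best achievable precision is of order $k^{1/4}/\sqrt n$.

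## 1 Introduction

Average effects in nonparametric instrumental variable (NPIV) models and in proximal causal inference are linear functionals of a function that the data often fail to determine. Bennett et al. (2022) showed that this need not prevent $\sqrt n$-inference. Under a source condition on the functional, which they call strong identification, a debiased estimator built on minimum-norm nuisances is asymptotically normal.

They left two questions open. First, their asymptotic variance depends on which nuisances are selected, so it has no clear interpretation as an efficiency bound. Second, the functional itself may be only partially identified, and inference must then concern its sharp bounds. We treat the two questions together. In both, the target is the value of an infinite-dimensional program whose primal and dual solutions need not be unique.

**Setup and Main Results.** We observe $n$ independent copies of a random vector $W$ with law $F$. Let $S$ and $T$ be functions of $W$. For known $g_1,g_2$ and a known $m$ that is linear in $h$, write

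$$
\rho_h=g_2(W)-g_1(W)h(S),\qquad m_h=m(W;h).
$$

A known convex class $\mathcal H$ encodes what is assumed about $h$, such as bounds, monotonicity or smoothness. The solution set and the sharp upper bound are

$$
\mathcal H_0=\{h\in\mathcal H:\mathbb E[\rho_h\mid T]=0\},\qquad \bar\theta=\bar\theta(F)=\sup_{h\in\mathcal H_0}\mathbb E[m_h].
$$

The lower bound is handled by changing the sign of $m$. If the functional is identified, $\bar\theta$ is its value. Fix a level $\alpha\in(0,1/2)$.

**Definition 1 (Honest Test).** A sequence of possibly randomized tests $\phi_n(\theta)\in[0,1]$ of the hypotheses $\bar\theta\ge\theta$ is *honest* if

$$
\limsup_{n\to\infty}\ \sup_F\ \sup_{\theta\le\bar\theta(F)}\mathbb E_F[\phi_n(\theta)]\le\alpha,
$$

where $F$ ranges over all laws on the sample space. An upper confidence bound $\hat U$ is honest if $1\{\hat U<\theta\}$ is.

We ask how much power an honest test can have at $\theta=\bar\theta+t/\sqrt n$. The answer involves the primal and dual solution sets

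$$
\mathcal H^\star=\{h\in\mathcal H_0:\mathbb E[m_h]=\bar\theta\},\qquad
\mathcal Q^\star=\{q\in\mathcal L_2(T):\mathbb E[m_h+q\rho_h]\le\bar\theta\ \ \forall h\in\mathcal H\}.
$$

Each pair in $\mathcal H^\star\times\mathcal Q^\star$ has a centered influence function $\psi_{h,q}=m_h+q(T)\rho_h-\bar\theta$.

Let $\mathbb G$ be the isonormal Gaussian process on the space $\mathcal L_2^0$ of mean-zero square-integrable functions of $W$. Consider the experiment in which, for an unknown $s\in\mathcal L_2^0$, one observes $\mathbb Y(f)=\mathbb G(f)+\langle f,s\rangle$ for all $f$. For $N\subseteq\mathcal L_2^0$, let $\pi(N)$ be the largest power at $s=0$ among tests that have level $\alpha$ on $N$. For $t>0$ define

$$
N_t=\bigcup_{h\in\mathcal H^\star}\{s:\langle\psi_{h,q},s\rangle\ge t\ \ \forall q\in\mathcal Q^\star\},\qquad \pi_F(t)=\pi(N_t).\tag{1}
$$

We show that $\pi_F$ is the efficiency bound. Throughout, the function classes are bounded and satisfy an entropy condition (Assumption 1). Power is evaluated at laws with nondegenerate variances (Assumption 2).

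- No honest test has limiting power above $\pi_F(t)$ (Theorem 1). In particular, nontrivial power at the $\sqrt n$ scale requires a dual solution.
- For every $t>0$ and $\eta\in(0,1)$, one honest test has limiting power at least $\pi_F((1-\eta)t)-\eta$ at every law that also satisfies a dual approximation condition and a conditional entropy condition (Assumption 3, Theorem 5). With a discrete instrument, these hold whenever a dual solution exists.
- If a dual solution exists, $\pi_F$ is at most the power curve of a $z$-test with variance $\max_{h\in\mathcal H^\star}\min_{q\in\mathcal Q^\star}\|\psi_{h,q}\|^2$. We characterize when equality holds and show that the gap can be arbitrarily large (Theorem 3).

We also give an explicit honest confidence bound (Theorem 4). It is nearly efficient at all $t$ at once when the primal solution is unique and the working dual class contains the best dual solution.

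**Roadmap.** Sections 2 and 3 present examples and related work. Section 4 derives and interprets the envelope. Section 5 estimates the nuisance sets, and Section 6 constructs the procedures. Section 7 concludes. Proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $\mathcal L_2(F)$, or Euclidean for vectors. Functions are centered before $\mathbb G$ is applied. We put $d(h,h')=\|m_h-m_{h'}\|+\|\rho_h-\rho_{h'}\|$ and identify functions at distance zero. Entropy means the logarithm of the covering number. We write $\Phi$ for the normal distribution function and $z_u=\Phi^{-1}(u)$. As usual, classes are taken to be pointwise measurable and data-dependent selections to be measurable.

## 2 Examples

**Example 1 (Shape-Restricted NPIV).** Let $g_1=1$ and let $g_2=Y$ be bounded. Let $S$ be a scalar endogenous regressor and $T$ an instrument. Take $\mathcal H$ to be the nondecreasing functions with values in $[0,1]$, and $m_h=w(S)h(S)$ for a bounded weight $w$. If $T$ has fewer support points than $S$, the functional is typically only partially identified (Freyberger and Horowitz, 2015).

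**Example 2 (Proximal Causal Inference).** Let $A$ be a binary treatment, and let $V$ and $Z$ be outcome and treatment proxies for an unobserved confounder $U$ (Miao et al., 2018). Set $S=(V,A)$, $T=(Z,A)$, $\rho_h=Y-h(S)$ and $m_h=h(V,1)-h(V,0)$. The functional is then the average treatment effect. When the proxies are richer than $U$, neither the outcome bridge $h$ nor the treatment bridge $q$ is unique.

**Example 3 (Regressors the Instrument Does Not Move).** Let $T,Y,V_1,\dots,V_k$ take values in $\{-1,1\}$, with $S=(T,V)$ and $\rho_h=Y-h(S)$. Take

$$
\mathcal H=\{b+\vartheta T+c^\top V:\ |b|\le1,\ |\vartheta|\le1,\ \|c\|\le1\},\qquad m_h=\vartheta .
$$

Under the law that makes all variables independent and uniform, $\vartheta$ is strongly identified in the sense of Bennett et al. (2022), while $c$ is unidentified.

## 3 Related Literature

Severini and Tripathi (2012) showed that a debiasing function is necessary for regular estimation of an identified NPIV functional. They and Ai and Chen (2012) derived efficiency bounds along submodels that follow a given solution. Bennett et al. (2022, 2023) obtained normal limits without uniqueness under source conditions.

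Two recent papers show the limits of such normal approximations. Smucler et al. (2025) prove that Wald intervals are not uniformly valid when instruments can be arbitrarily weak. Graham and Rotnitzky (2026) show that a norm bound on a non-unique solution does not in general restore pathwise differentiability, so Wald intervals undercover locally. We determine what valid procedures can achieve when the solution is non-unique and lies in a known compact class.

Valid inference under partial identification has been developed for conditional moment models by Santos (2012) and Chernozhukov et al. (2023), and for linear programs by Freyberger and Horowitz (2015) and Voronin (2025), among others. Ji et al. (2023) use weak duality and sample splitting to protect validity against errors in the dual solution. Kaido and Santos (2014) derive efficiency bounds for identified sets with pathwise differentiable support functions. Non-unique solutions generally destroy differentiability, and with it regular estimation (Hirano and Porter, 2012). To our knowledge, no attainable power envelope was known when the operator is unknown and both solution sets may be non-singletons.

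We use several established ideas.

- The max–min form of (1) mirrors the directional derivative of a saddle value (Shapiro, 1991).
- Our confidence bound combines the intersection–union principle (Berger, 1982) with a preliminary confidence set (Berger and Boos, 1994).
- Point-optimal tests against composite Gaussian nulls are studied by Elliott et al. (2015).
- Convexity of optimal regions in exponential families goes back to Birnbaum (1955).
- Theorem 3(c) uses standard signal detection calculations (Ingster and Suslina, 2003).

## 4 The Power Envelope

Besides $\mathcal H$, we fix a class $\mathcal Q$ of functions of $T$. It enters our procedures but not the envelope.

**Assumption 1.** (1) The functions $g_1,g_2$ are bounded. (2) The classes $\mathcal H$ and $\mathcal Q$ are convex and sequentially compact under pointwise convergence, and each $m(w;\cdot)$ is continuous under that convergence. (3) We have $\mathcal Q=-\mathcal Q$, and the span of $\mathcal Q$ is dense in $\mathcal L_2(T)$ under every law. (4) The classes $\mathcal H$, $\mathcal Q$ and $\{m_h\}$ are uniformly bounded. For some $p\in(0,2)$ and $C<\infty$, their $\epsilon$-entropies in $\mathcal L_2(F)$ are at most $C\epsilon^{-p}$ for every $F$.

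For $\mathcal H$, one may take bounded monotone functions of a scalar, a compact convex set of coefficients on finitely many bounded features, or a Hölder ball on a cube with smoothness above half the dimension. For $\mathcal Q$, one may take such a Hölder ball, or all $[-1,1]$-valued functions if $T$ is finite-valued.

Assumption 1 is maintained throughout. By dominated convergence, it makes $\mathcal H$, $\mathcal H_0$ and $\mathcal H^\star$ compact under $d$, and $\mathcal Q$ compact in $\mathcal L_2(T)$. It is all that our procedures need for validity. The next two assumptions concern only the law at which power is evaluated.

**Assumption 2.** We have $\mathcal H_0\ne\emptyset$. For some $c_F>0$, $\mathbb E[\rho_h^2\mid T]\ge c_F$ for all $h\in\mathcal H^\star$, and $\|\psi_{h,q}\|\ge c_F$ on $\mathcal H^\star\times\mathcal Q^\star$.

**Assumption 3.** (1) The set $\mathcal Q^\star$ is nonempty, and $\mathcal Q^\star\cap\operatorname{span}\mathcal Q$ is dense in it. (2) The class $\{\rho_h:h\in\mathcal H^\star\}$ has $\epsilon$-entropy $O(\epsilon^{-p})$ under the norm $\|f\|_T=\operatorname{ess\,sup}\mathbb E[f^2\mid T]^{1/2}$.

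**Theorem 1.** *Suppose $F$ satisfies Assumption 2. For every honest test and every $t>0$,*

$$
\limsup_{n\to\infty}\mathbb E_F\big[\phi_n(\bar\theta+t/\sqrt n)\big]\le\pi_F(t).
$$

*If $\mathcal Q^\star=\emptyset$, the right-hand side equals $\alpha$.*

The last statement extends the necessary condition of Severini and Tripathi to sharp bounds, and to procedures that need not be regular.

Each convex set in (1) may be defined by infinitely many constraints, as happens when continuous instruments overidentify the model. A sample cannot check all of them. The next result shows that the optimal test needs only one constraint for each primal solution. Let $\|q\|_{\mathcal Q}=\inf\{R>0:q\in R\mathcal Q\}$, and define the relaxed null

$$
N_t^\delta=\bigcup_{h\in\mathcal H^\star}\big\{s:\langle\psi_{h,q},s\rangle\ge t-\delta\max(1,\|q\|_{\mathcal Q})\ \ \forall q\in\mathcal Q^\star\cap\operatorname{span}\mathcal Q\big\}.
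$$

**Theorem 2.** *Suppose $F$ satisfies Assumption 2, and let $t>0$.*

*(a) If $\pi_F(t)>\alpha$, there are a test attaining $\pi_F(t)$ and an $\mathcal L_2$-bounded family $(q_h)_{h\in\mathcal H^\star}$ in $\mathcal Q^\star$ such that the test has level $\alpha$ on every half-space $\{s:\langle\psi_{h,q_h},s\rangle\ge t\}$.*

*(b) If Assumption 3 also holds, then $\pi(N_t^\delta)\to\pi_F(t)$ as $\delta\downarrow0$.*

### 4.1 Interpreting the Envelope

Suppose $\mathcal Q^\star\neq\emptyset$. Define

$$
\sigma_\star=\max_{h\in\mathcal H^\star}\ \min_{q\in\mathcal Q^\star}\|\psi_{h,q}\|,
$$

and let $\psi_\star$ be an influence function attaining this max–min. Let $t_F(\alpha,\beta)=\inf\{t>0:\pi_F(t)\ge\beta\}$ be the local distance needed for power $\beta$.

**Theorem 3.** *Suppose $F$ satisfies Assumption 2 and $\mathcal Q^\star\ne\emptyset$.*

*(a) For each $t>0$, $\pi_F(t)\le\Phi(t/\sigma_\star-z_{1-\alpha})$. Equality holds if and only if, for every $h\in\mathcal H^\star$, we have $\psi_\star=\lambda\psi_{h,q}$ for some $\lambda\ge1$ and $q\in\mathcal Q^\star$. In particular, it holds if $\mathcal H^\star$ is a singleton.*

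*(b) For fixed $\beta\in(0,1)$, $t_F(\alpha,\beta)/z_{1-\alpha}\to\sigma_\star$ as $\alpha\to0$.*

*(c) Suppose the dual solution is unique and the influence functions form an ellipsoid $\{\psi_0+\sum_{j\ge1}c_j\psi_j:\sum_jc_j^2\le1\}$. Let $\Sigma$ be the covariance matrix of $(\psi_0,\psi_1,\dots)$. Then, up to universal constants,*

$$
t_F(0.05,0.9)\asymp(\operatorname{tr}\Sigma^2)^{1/4}.
$$

The two kinds of non-uniqueness therefore act in opposite directions. The analyst may choose the best dual solution, but must guard against every primal solution. At very small levels only the worst primal solution matters to first order. At conventional levels the size of $\mathcal H^\star$ matters too.

### 4.2 Revisiting the Examples

Suppose the functions $\mathbb E[\rho_h\mid T]$, $h\in\mathcal H$, span a finite-dimensional space. Then membership in $\mathcal Q^\star$ depends only on the projection of $q$ onto that space. A dense linear subspace meets every closed affine subspace of finite codimension densely. Hence Assumption 3(1) holds as soon as $\mathcal Q^\star\ne\emptyset$, with no smoothness requirement. It also holds, at any rank, if the dual solution is unique and belongs to $\operatorname{span}\mathcal Q$.

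Assumption 3(2) holds in each of the following cases:

- $T$ is finite-valued.
- $(S,T)$ has a bounded density relative to the product of its marginals.
- The entropy bound for $\mathcal H$ holds in the supremum norm.
- $\mathcal H^\star$ is a singleton.

**Example 1, Cont'd.** With a finite-valued instrument, our results cover every law satisfying Assumption 2. Either $\mathcal Q^\star$ is empty and no honest test has nontrivial local power, or Assumption 3 holds.

**Example 2, Cont'd.** If $U$ is finite-valued, the span above is finite-dimensional even when the proxies are continuous. With a Hölder ball for $\mathcal H$, Assumption 3 then holds whenever a square-integrable treatment bridge exists and $\mathcal H_0\neq\emptyset$. Both solution sets may be infinite-dimensional.

**Example 3, Cont'd.** Here $\mathcal Q^\star=\{T\}$, and the influence functions are $T(Y-c^\top V)$ with $\|c\|\le1$. The minimum-norm nuisance gives variance 1, and $\sigma_\star^2=2$, for every $k$. However, $\Sigma=I_{k+1}$, so $t_F(0.05,0.9)\asymp k^{1/4}$. No choice of influence function describes the achievable precision.

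## 5 Estimation of the Nuisance Sets

Two difficulties stand between the Gaussian problem and a feasible test. The solution sets can be learned only at an arbitrarily slow rate. They are also discontinuous in $F$, so validity cannot rely on learning them. Our estimates are designed so that validity needs only coverage, and power needs only consistency.

Fix $\kappa\in(0,\alpha/4)$. Split the data into a pilot sample of size $\lfloor\kappa n\rfloor$ and a main sample of size $n_1$. Denote their averages by $\mathbb E_0$ and $\mathbb E_1$, and the pilot versions of $\|\cdot\|$ and $d$ by $\|\cdot\|_0$ and $d_0$. Let

$$
\mathcal F=\{am_h+q\rho_h:a\in[0,1],\,q\in\mathcal Q,\,h\in\mathcal H\}\cup\{\rho_h:h\in\mathcal H\}\cup\mathcal Q,\qquad\gamma=(2-p)/4 .
$$

Let $\Delta_n$ be the smallest number such that $\sqrt n\,|(\mathbb E_0-\mathbb E)f|$ and $\sqrt n\,|(\mathbb E_0-\mathbb E)ff'|$ are at most $\Delta_n$ for all $f,f'\in\mathcal F$, and

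$$
\sqrt n\,|(\mathbb E_0-\mathbb E)[q\rho_h]|\le\Delta_n(\|q\|_0+n^{-1/4})^\gamma\qquad\forall q\in\mathcal Q,\ h\in\mathcal H .
$$

For a constant $K$, estimate the solution set by

$$
\hat{\mathcal H}_0=\big\{h\in\mathcal H:\sqrt n\,|\mathbb E_0[q\rho_h]|\le K(\|q\|_0+n^{-1/4})^\gamma\ \ \forall q\in\mathcal Q\big\}.
$$

**Lemma 1.** *The sequence $\Delta_n$ is bounded in probability uniformly in $F$. On $\{\Delta_n\le K\}$ we have $\mathcal H_0\subseteq\hat{\mathcal H}_0$. Fix $K'<\infty$ and a law with $\mathcal H_0\ne\emptyset$. On $\{\Delta_n\le K'\}$, uniformly over $h\in\hat{\mathcal H}_0$ and $q,q'\in\mathcal Q$,*

$$
d(h,\mathcal H_0)=o(1),\qquad\sqrt n\,|\mathbb E[(q-q')\rho_h]|\lesssim(\|q-q'\|+n^{-1/4})^\gamma.\tag{2}
$$

From now on, $K$ is chosen so that $\mathcal E_n=\{\Delta_n\le K\}$ has probability at least $1-\kappa$ for all $F$ and all large $n$. It depends only on $\kappa$ and the constants in Assumption 1. By (2), a consistent dual estimate contributes a bias of $o(n^{-1/2})$ however slowly it converges. This is why no source condition is needed.

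To test a given $\theta$ with power aimed at distance $t$, we use multipliers $u=(a,q)\in[0,1]\times\mathcal Q$. The ratio $q/a$ then ranges over all of $\operatorname{span}\mathcal Q$. Put $f_{h,u}=a(m_h-\theta)+q\rho_h$ and

$$
\hat{\mathcal H}=\Big\{h\in\hat{\mathcal H}_0:\mathbb E_0[m_h]\ge\theta-\frac{K+t}{\sqrt n}\Big\},\qquad
\hat{\mathcal U}=\Big\{u:\sup_{h\in\mathcal H}\mathbb E_0[f_{h,u}]\le n^{-1/4}\Big\}.
$$

Let $\mathcal U^\star$ be the set of $u$ with $\mathbb E[a(m_h-\bar\theta)+q\rho_h]\le0$ for all $h\in\mathcal H$.

**Lemma 2.** *Fix a law with $\mathcal H_0\ne\emptyset$ and $\mathcal Q^\star\cap\operatorname{span}\mathcal Q\ne\emptyset$, and let $\theta=\bar\theta+t/\sqrt n$. On $\mathcal E_n$, for large $n$, the sets $\hat{\mathcal H}$ and $\hat{\mathcal U}$ contain $\mathcal H^\star$ and $\mathcal U^\star$ respectively, and lie within distance $o(1)$ of them. Moreover, $\sqrt n\,\mathbb E[f_{h,u}]+at$ is at most $o(1)$ uniformly on $\hat{\mathcal H}\times\hat{\mathcal U}$, and is zero when $h\in\mathcal H^\star$.*

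## 6 Debiased Inference on the Sharp Bound

### 6.1 An Explicit Confidence Bound

Let $\hat{\mathcal Q}$ be the set of $q\in\mathcal Q$ that minimize $\sup_{h\in\mathcal H}\mathbb E_0[m_h+q\rho_h]$ to within $n^{-1/4}$. For each $h$, let $\hat q_h\in\hat{\mathcal Q}$ minimize the pilot standard deviation of $m_h+q\rho_h$, and call the minimum $\hat\sigma_h$. Define

$$
\hat U=\sup_{h\in\hat{\mathcal H}_0}\Big\{\mathbb E_1[m_h+\hat q_h\rho_h]+z_{1-\alpha+\kappa}\frac{\hat\sigma_h+n^{-1/8}}{\sqrt{n_1}}\Big\}.
$$

**Theorem 4.** *The bound $\hat U$ is honest. Suppose further that $F$ satisfies Assumption 2 and $\mathcal Q^\star\cap\mathcal Q\ne\emptyset$. For $h\in\mathcal H^\star$, let $\psi_h$ have the least norm among the $\psi_{h,q}$ with $q\in\mathcal Q^\star\cap\mathcal Q$. Then $\sqrt{n_1}(\hat U-\bar\theta)\le M_n+o_p(1)$, where*

$$
M_n\rightsquigarrow\max_{h\in\mathcal H^\star}\big\{\mathbb G(\psi_h)+z_{1-\alpha+\kappa}\|\psi_h\|\big\}.
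$$

Suppose $\mathcal H^\star$ is a singleton and $\mathcal Q$ contains the minimum-variance dual solution. Then the limiting power is at least $\Phi(t\sqrt{1-\kappa}/\sigma_\star-z_{1-\alpha+\kappa})$ for all $t$, which approaches the envelope as $\kappa\to0$. In Example 3, by contrast, the displayed limit is of order $k^{1/2}$, while the envelope has scale $k^{1/4}$. Closing this gap requires pooling evidence across primal solutions.

### 6.2 Attaining the Envelope

Put $\alpha'=\alpha-4\kappa$, $t_n=t\sqrt{n_1/n}$ and $\chi(y)=\min\{1,(2-y)_+\}$. The test uses constants $\epsilon_k,B_k,\nu_k,r_k$ and a slowly growing sequence $k_n$. They are fixed in Appendix D and do not depend on $F$.

**Definition 2 (Efficient Test).** If $\hat{\mathcal H}$ is empty, reject. Otherwise carry out the following steps for each resolution $k\le k_n$.

1. For each $i=(h,u)\in\hat{\mathcal H}\times\hat{\mathcal U}$, compute the local maximum
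$$
Z_i=at_n+\sup\big\{\sqrt{n_1}\,\mathbb E_1[f_{h',u}]:h'\in\hat{\mathcal H},\ d_0(h,h')\le r_k\big\}.
$$

2. Use pilot covariance as the inner product. Select $f_{i_1},f_{i_2},\dots$, each at distance more than $\epsilon_k$ from the span of its predecessors, until no further choice is possible. Let $D$ be the number selected, and orthonormalize them as $e=\Gamma(f_{i_1},\dots,f_{i_D})^\top$. Let $b_i\in\mathbb R^D$ be the pilot covariance of $f_i$ with $e$. Set
$$
X=\Gamma(Z_{i_1},\dots,Z_{i_D})^\top,\qquad R=\sup_i|Z_i-b_i^\top X|.
$$

3. In the experiment $\mathcal N(x,I_D)$, let $\hat\phi_k$ maximize power at $x=0$ subject to having level $\alpha'$ on
$$
\hat N_k=\big\{x:\|x\|\le B_k,\ \ \exists h\in\hat{\mathcal H}\ \ \forall u\in\hat{\mathcal U}:\ b_{h,u}^\top x\ge at_n-3/k\big\}.
$$
Call its power $\hat p_k$. Let $\tilde\phi_k$ be its convolution with $\mathcal N(0,\nu_k^2I_D)$.

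4. Set $\phi^{(k)}=\tilde\phi_k(X)\,\chi(kR)\,\chi(3\|X\|/B_k)$.

Let $\hat k$ be the smallest $k$ with $\hat p_k\ge\max_{j\le k_n}\hat p_j-\kappa$. Reject with probability $\phi_n(\theta)=\phi^{(\hat k)}$.

The local maxima remove the bias from estimating $\mathcal H^\star$ slowly. The factor $\chi(kR)$ checks on the main sample that the finite-dimensional summary is adequate. This check keeps the test valid where the solution sets cannot be learned.

**Theorem 5.** *Fix $t>0$ and $\eta\in(0,1)$, and take $\kappa=\alpha\eta/8$. The test in Definition 2 is honest. At every law $F$ satisfying Assumptions 2 and 3,*

$$
\liminf_{n\to\infty}\mathbb E_F\big[\phi_n(\bar\theta+t/\sqrt n)\big]\ge\pi_F\big((1-\eta)t\big)-\eta .
$$

*The right-hand side tends to $\pi_F(t)$ as $\eta\to0$.*

Theorem 1 applies even to honest tests designed with one particular $F$ in mind. Theorem 5 therefore shows that, under its assumptions, knowing the solution sets in advance would bring no first-order gain.

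## 7 Conclusions and Future Directions

We identified the efficiency bound for honest one-sided tests about sharp bounds, including identified functionals of unidentified functions. Under Assumptions 1–3 it is the Gaussian envelope (1), and it is attainable up to an arbitrarily small loss.

The efficient test is tuned to one distance $t$, and we make no claim about its power at other distances. It is also not designed for computation. A tractable version would be valuable. So would extensions to classes with entropy exponent of two or more, and to laws without a dual solution, where rates must be slower than $n^{-1/2}$.

## References

- Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. *J. Econometrics*.
- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
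- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
- Berger, R. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics*.
- Berger, R. and Boos, D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA*.
- Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.*
- Chernozhukov, V., Newey, W. and Santos, A. (2023). Constrained conditional moment restriction models. *Econometrica*.
- Elliott, G., Müller, U. and Watson, M. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica*.
- Freyberger, J. and Horowitz, J. (2015). Identification and shape restrictions in nonparametric instrumental variables estimation. *J. Econometrics*.
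- Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.
- Hirano, K. and Porter, J. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. Preprint.
- Kaido, H. and Santos, A. (2014). Asymptotically efficient estimation of models defined by convex moment inequalities. *Econometrica*.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Santos, A. (2012). Inference in nonparametric instrumental variables with partial identification. *Econometrica*.
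- Severini, T. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics*.
- Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*
- Smucler, E., Robins, J. and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. Preprint.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- van der Vaart, A. and Wellner, J. (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.*
- Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940.

# Appendices

## A Supporting Lemmas

We use the following published results. Here $\mathbb G_n$ denotes an empirical process and $0<\epsilon\le1$.

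- **(F1)** If a class has $\mathcal L_2$ radius $O(\epsilon)$ and $v$-entropy $O(v^{-p})$ for $v\le\epsilon$, then $\mathbb E\sup|\mathbb G(f)|\lesssim\epsilon^{1-p/2}$. This is Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8).
- **(F2)** A uniformly bounded class with uniform $v$-entropy $O(v^{-p})$ and radius $\epsilon$ satisfies $\mathbb E\sup|\mathbb G_nf|\lesssim\epsilon^{1-p/2}+\epsilon^{-p}n^{-1/2}$ (van der Vaart and Wellner, 2011, Theorem 2.1).
- **(F3)** For a uniformly bounded class with that entropy, $\mathbb G_n$ converges to $\mathbb G$ in the bounded Lipschitz metric, uniformly over laws (van der Vaart and Wellner, 1996, Theorem 2.8.3).
- **(F4)** If experiments converge to a dominated limit, a pointwise limit of their power functions is a power function in the limit experiment (van der Vaart, 1998, Theorem 15.1).
- **(F5)** The probability of a convex set under $\mathcal N(x,I)$ is log-concave in $x$ (Prékopa, 1973).

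The bounds in Assumption 1(4) pass to sums and products, so (F1)–(F3) apply to $\mathcal F$ and to its pairwise products.

Write $\beta_\phi(s)$ for the rejection probability of a test $\phi$ in the Gaussian experiment. It is 1-Lipschitz in $s$, by the total variation bound for Gaussian shifts. A test of level $\alpha+\epsilon$ can be multiplied by $\alpha/(\alpha+\epsilon)$ to have level $\alpha$, at a loss of at most $\epsilon/\alpha$ in power. We call this *rescaling*.

**Lemma 3.** *Suppose Assumption 2 holds and $\mathcal Q^\star\ne\emptyset$. For $h\in\mathcal H^\star$, let $A_h$ be the convex set indexed by $h$ in (1).*

*(a) The set $\mathcal I_h=\{\psi_{h,q}:q\in\mathcal Q^\star\}$ has an element $\psi_h^\circ$ of least norm. The function $s_h=\psi_h^\circ/\|\psi_h^\circ\|^2$ satisfies $\|s_h\|\le1/c_F$ and $\langle\psi,s_h\rangle\ge1$ for all $\psi\in\mathcal I_h$.*

*(b) For $f\in\mathcal L_2^0$, we have $\langle f,s\rangle\ge t$ for all $s\in A_h$ if and only if $f\in[1,\infty)\cdot\mathcal I_h$.*

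*Proof.* The set $\mathcal Q^\star$ is closed and convex, and $q\mapsto q\rho_h$ is bounded above and below. So $\mathcal I_h$ is closed and convex, and (a) is the projection theorem.

In (b), sufficiency is immediate. For necessity, the set $\mathcal C=[1,\infty)\cdot\mathcal I_h$ is convex. It is closed because $\mathcal I_h$ is closed and bounded away from zero. If $f\notin\mathcal C$, there is $s$ with $\langle f,s\rangle<c:=\inf_{\psi\in\mathcal C}\langle\psi,s\rangle$. Since $\mathcal C$ is stable under multiplication by scalars above one, $c\ge0$. Adding a small multiple of $s_h$ to $s$ makes $c>0$ and keeps the strict inequality. Scaling $s$ so that $c=t$ gives $s\in A_h$ with $\langle f,s\rangle<t$. ∎

**Lemma 4.** *Let $0\notin N$, and let $s_1,s_2,\dots$ be a dense sequence in $N$. Then $\pi(\{s_1,\dots,s_J\})\downarrow\pi(N)$. Moreover, $\pi(N)$ is attained by a test $\phi$ for which $\beta_\phi$ is log-concave.*

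*Proof.* By Lagrange duality, an optimal test $\phi_J$ for the finite null is the indicator of

$$
\sum_{j\le J}\lambda_j\exp\{\mathbb Y(s_j)-\|s_j\|^2/2\}<1
$$

for some $\lambda_j\ge0$. Ties have probability zero, because the left side is analytic and not identically one. The region is convex, so $\beta_{\phi_J}$ is log-concave by (F5).

By weak-$*$ compactness, a subsequence of $\phi_J$ converges to a test $\phi$, with $\beta_{\phi_J}\to\beta_\phi$ pointwise. The limit is log-concave. It is at most $\alpha$ on $N$ by continuity. Its value at zero is $\lim_J\pi(\{s_1,\dots,s_J\})\ge\pi(N)$, so equality holds. ∎

## B Proofs for Section 4

Fix $h\in\mathcal H^\star$. Call $(s,\tau)$ *feasible at $h$* if $s\in\mathcal L_2^0$ is bounded and, for some $\lambda\ge0$ and $h'\in\mathcal H$,

$$
\mathbb E[\rho_hs+\lambda\rho_{h'}\mid T]=0,\qquad\tau\le\mathbb E[m_hs]+\lambda(\mathbb E[m_{h'}]-\bar\theta).
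$$

Feasible pairs form a convex cone, since $\mathcal H$ is convex. For all $a\ge0$ and $q\in\mathcal L_2(T)$ they satisfy

$$
\langle am_h+q\rho_h,s\rangle\ge a\tau-\lambda\,\mathbb E[a(m_{h'}-\bar\theta)+q\rho_{h'}].\tag{3}
$$

Let $\mathcal S_t$ be the set of $s$ such that $(s,\tau)$ is feasible at some $h\in\mathcal H^\star$ for some $\tau>t$.

**Lemma 5.** *Suppose Assumption 2 holds.*

*(a) For $s\in\mathcal S_t$ and large $n$, there are laws $dF_n=(1+s^{(n)}/\sqrt n)\,dF$ with $\|s^{(n)}-s\|_\infty\to0$ and $\bar\theta(F_n)\ge\bar\theta+t/\sqrt n$.*

*(b) If $\mathcal Q^\star\ne\emptyset$, then $\mathcal S_t$ is a dense subset of $N_t$. If $\mathcal Q^\star=\emptyset$, then $0$ is in the closure of $\mathcal S_t$.*

*Proof.* (a) Put $\epsilon=n^{-1/2}$ and $h_n=h+\epsilon\lambda(h'-h)$, which lies in $\mathcal H$ for large $n$. Define

$$
s^{(n)}=s-\epsilon\lambda\,\frac{\mathbb E[(\rho_{h'}-\rho_h)s\mid T]}{\mathbb E[\rho_{h_n}\rho_h\mid T]}\,\rho_h .
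$$

The denominator is eventually at least $c_F/2$. So $s^{(n)}$ has mean zero and $\|s^{(n)}-s\|_\infty=O(\epsilon)$. Expanding gives $\mathbb E[\rho_{h_n}(1+\epsilon s^{(n)})\mid T]=0$, so $h_n$ solves the restriction under $F_n$. Finally, $\mathbb E_{F_n}[m_{h_n}]\ge\bar\theta+\epsilon\tau-O(\epsilon^2)$.

(b) We first describe the dual cone. Suppose $(f,a)\in\mathcal L_2^0\times\mathbb R$ satisfies $a\tau\le\langle f,s\rangle$ for all pairs feasible at $h$. The pair $(0,-1)$ shows that $a\ge0$.

Let $v=\mathbb E[\rho_h^2\mid T]$. Taking $\lambda=0$ shows that $f-a(m_h-\bar\theta)$ is orthogonal to every bounded $s\in\mathcal L_2^0$ with $\mathbb E[\rho_hs\mid T]=0$. These $s$ are dense in the orthogonal complement of the closed subspace $\{q\rho_h:q\in\mathcal L_2(T)\}$. Indeed, the projection onto that complement is $s\mapsto s-\rho_h\mathbb E[\rho_hs\mid T]/v$, which preserves boundedness. Hence

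$$
f=a(m_h-\bar\theta)+q\rho_h\quad\text{for some }q\in\mathcal L_2(T).
$$

Next take $\lambda=1$, $s=-\rho_h\mathbb E[\rho_{h'}\mid T]/v$ and the largest allowed $\tau$. This gives

$$
\mathbb E[a(m_{h'}-\bar\theta)+q\rho_{h'}]\le0\qquad\forall h'\in\mathcal H.
$$

So if $a>0$, then $q/a\in\mathcal Q^\star$ and $f=a\psi_{h,q/a}$. If $a=0$, then adding any positive multiple of $q$ to a dual solution gives another dual solution.

Suppose $\mathcal Q^\star\ne\emptyset$ and $s\in A_h$. In both cases we obtain $at\le\langle f,s\rangle$. By the bipolar theorem, $(s,t)$ is a limit of feasible pairs $(s_j,\tau_j)$. Then $(1+1/j)(t/\tau_j)s_j$ lies in $\mathcal S_t$ for large $j$ and tends to $s$. The inclusion $\mathcal S_t\subseteq N_t$ follows from (3).

If $\mathcal Q^\star=\emptyset$, only $a=0$ can occur. Then $(0,t)$ is a limit of feasible pairs, and the same scaling applies. ∎

*Proof of Theorem 1.* Choose a countable dense subset of $\mathcal S_t$. For each of its elements $s$, the laws in Lemma 5(a) have log-likelihood ratio $\mathbb G_ns-\|s\|^2/2+o_p(1)$ relative to $F$. So these experiments, together with $F$ itself, converge to the Gaussian experiment.

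Pass to a subsequence along which the power at $F$ tends to its limit superior and all the other rejection probabilities converge. By (F4), the limits are values of $\beta_\phi$ for a single test $\phi$. Honesty and continuity give $\beta_\phi\le\alpha$ on the closure of $\mathcal S_t$. Lemma 5(b) now gives $\beta_\phi(0)\le\pi_F(t)$. When $\mathcal Q^\star=\emptyset$, we have $N_t=\mathcal L_2^0$ and $\pi_F(t)=\alpha$. ∎

*Proof of Theorem 2.* (a) Take the test $\phi$ given by Lemma 4 for $N_t$. The set $O=\{s:\beta_\phi(s)>\alpha\}$ is open and convex. It contains the open ball of radius $\pi_F(t)-\alpha$ around zero, and it is disjoint from each $A_h$.

By separation, there is $f_h$ with $\langle f_h,s\rangle<t$ on $O$ and $\langle f_h,s\rangle\ge t$ on $A_h$. Lemma 3(b) gives $f_h=\lambda\psi_{h,q_h}$ with $\lambda\ge1$ and $q_h\in\mathcal Q^\star$. Thus the half-space $\{\langle\psi_{h,q_h},s\rangle\ge t\}$ misses $O$. Also $\|\psi_{h,q_h}\|\le\|f_h\|\le t/(\pi_F(t)-\alpha)$. By Assumption 2, this bounds $\|q_h\|$ uniformly in $h$.

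(b) Since $N_t\subseteq N_t^\delta$, we have $\alpha\le\pi(N_t^\delta)\le\pi_F(t)$. We may therefore assume $\pi_F(t)>\alpha$ and use (a).

Fix $\omega\in(0,\alpha)$. Take an $\epsilon$-net $h_1,\dots,h_J$ of $\mathcal H^\star$ for the distance

$$
d_T(h,h')=\|m_h-m_{h'}\|+\|\rho_h-\rho_{h'}\|_T,
$$

with $\log J\lesssim\epsilon^{-p}$. Choose $\tilde q_j\in\mathcal Q^\star\cap\operatorname{span}\mathcal Q$ within $\epsilon$ of $q_{h_j}$. Let

$$
\mathcal D=\{\psi_{h,\tilde q_j}-\psi_{h_j,q_{h_j}}:j\le J,\ h\in\mathcal H^\star,\ d_T(h,h_j)\le\epsilon\}.
$$

We have $\|q(\rho_h-\rho_{h'})\|\le\|q\|\,\|\rho_h-\rho_{h'}\|_T$, and the $\tilde q_j$ are bounded in $\mathcal L_2$ uniformly in $\epsilon$. So $\mathcal D$ has radius $O(\epsilon)$ and $v$-entropy at most $\log J+O(v^{-p})$. By (F1), we can fix $\epsilon$ so that $\Pr(\sup_{\mathcal D}|\mathbb G|>\omega)\le\omega$.

Consider the test $\phi'=\phi\cdot1\{\sup_{\mathcal D}|\mathbb Y|\le\omega\}$. Its power is at least $\pi_F(t)-\omega$.

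To bound its level, let $\delta\max_j\max(1,\|\tilde q_j\|_{\mathcal Q})\le\omega$. Let $s$ belong to the piece of $N_t^\delta$ indexed by $h$, and choose $j$ with $d_T(h,h_j)\le\epsilon$. Let $f\in\mathcal D$ be the corresponding difference. Then $\langle\psi_{h,\tilde q_j},s\rangle\ge t-\omega$, and there are two cases.

- If $|\langle f,s\rangle|>2\omega$, rejection requires $|\mathbb G(f)|>\omega$. So $\beta_{\phi'}(s)\le\omega$.
- Otherwise $\langle\psi_{h_j,q_{h_j}},s\rangle\ge t-3\omega$. Then $s$ is within $3\omega/c_F$ of a half-space in (a), so $\beta_{\phi'}(s)\le\alpha+3\omega/c_F$.

Rescale $\phi'$ and let $\omega\to0$. ∎

*Proof of Theorem 3.* For fixed $q$, the map $h\mapsto\|\psi_{h,q}\|$ is continuous by dominated convergence. Its infimum over $q$ is upper semicontinuous, so the maximum defining $\sigma_\star$ is attained. Assumption 1(4), applied to the law proportional to $q^2\,dF$, and (F1) show that $\mathbb E\sup_{h\in\mathcal H^\star}|\mathbb G(\psi_{h,q})|<\infty$ for each $q$.

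(a) By Lemma 3(a), $t\psi_\star/\sigma_\star^2\in N_t$. The almost surely unique most powerful test of this single point against zero is $1\{\mathbb Y(\psi_\star)\le t-z_{1-\alpha}\sigma_\star\}$. Its power is $\Phi(t/\sigma_\star-z_{1-\alpha})$, which proves the inequality. Since $\pi_F(t)$ is attained, equality holds exactly when this test has level $\alpha$ on $N_t$. That means $\langle\psi_\star,s\rangle\ge t$ on every $A_h$. Now apply Lemma 3(b).

(b) Part (a) gives the lower bound. For the upper bound, fix $\epsilon>0$. By compactness, there are finitely many dual solutions such that each $h\in\mathcal H^\star$ has one, say $q(h)$, with $\|\psi_{h,q(h)}\|\le\sigma_\star+\epsilon$. Reject when

$$
\sup_h\mathbb Y(\psi_{h,q(h)})\le t-z_{1-\alpha}(\sigma_\star+\epsilon).
$$

This test has level $\alpha$ on each $A_h$. At $s=0$ the supremum is finite and its law does not depend on $\alpha$. So $t_F(\alpha,\beta)\le z_{1-\alpha}(\sigma_\star+\epsilon)+O(1)$.(c) The finiteness noted above gives $\operatorname{tr}\Sigma<\infty$. Put $\Lambda=(\operatorname{tr}\Sigma^2)^{1/2}$ and $\mu_j=\langle\psi_j,s\rangle$. The null is $\mu_0+(\sum_{j\ge1}\mu_j^2)^{1/2}\ge t$, which implies $\|\mu\|^2\ge t^2/2$.

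The statistic $\sum_{j\ge0}\mathbb Y(\psi_j)^2-\operatorname{tr}\Sigma$ has mean $\|\mu\|^2$ and variance at most $2\Lambda^2+4\Lambda\|\mu\|^2$. Reject when it is below $t^2/4$. Chebyshev's inequality gives $t_F(0.05,0.9)\lesssim\Lambda^{1/2}$.

For the converse, let $(\ell_i,v_i)$ be the positive eigenvalues and orthonormal eigenfunctions of $\sum_{j\ge1}\psi_j\otimes\psi_j$. Put $\Lambda_1=(\sum_i\ell_i^2)^{1/2}$, so that $\Lambda\le\|\psi_0\|^2+\Lambda_1$. Part (a) gives $t_F(0.05,0.9)\gtrsim\|\psi_0\|$. If $\Lambda_1>0$, draw

$$
s=\tfrac12\sum_i\pm(\ell_i/\Lambda_1)^{1/2}v_i
$$

with independent uniform signs. Then $\sum_{j\ge1}\mu_j^2=\Lambda_1/4$, and $\mu_0\ge0$ with probability at least $1/2$. So a test of level $0.05$ on $N_t$, for $t=\Lambda_1^{1/2}/2$, rejects with probability at most $0.525$ under this mixture.

The chi-square divergence of the mixture from the law at $s=0$ is

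$$
\prod_i\cosh\{\ell_i/(4\Lambda_1)\}-1\le e^{1/32}-1 .
$$

The total variation distance is therefore below $0.1$, and the power is below $0.9$. Hence $t_F(0.05,0.9)\ge\Lambda_1^{1/2}/2$. ∎

## C Proofs for Section 5

*Proof of Lemma 1.* The unweighted parts of $\Delta_n$ have bounded expectations by (F2). For $n^{-1/4}\le\epsilon\le1$, the second term in (F2) is dominated by the first, because $p<2$. So

$$
\mathbb E\sup_{h\in\mathcal H,\ q\in\mathcal Q,\ \|q\|\le\epsilon}\sqrt n\,|(\mathbb E_0-\mathbb E)[q\rho_h]|\lesssim\epsilon^{1-p/2}=\epsilon^{2\gamma}.
$$

Divide by $\epsilon^\gamma$ and sum over dyadic $\epsilon$. This bounds the weighted supremum with $\|q\|$ in place of $\|q\|_0$. The two norms differ by $O_p(n^{-1/4})$ uniformly in $q$ and $F$. Hence $\Delta_n$ is uniformly bounded in probability.

The inclusion $\mathcal H_0\subseteq\hat{\mathcal H}_0$ is immediate from the definitions. The inequality in (2) follows by applying them to $(q-q')/2\in\mathcal Q$.

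Finally, suppose the first claim in (2) fails. Then some sequence $h_n$ stays away from $\mathcal H_0$ while $\mathbb E[q\rho_{h_n}]\to0$ for all $q\in\mathcal Q$. By compactness it has a limit point. That point belongs to $\mathcal H_0$ because $\operatorname{span}\mathcal Q$ is dense, a contradiction. ∎

*Proof of Lemma 2.* On $\mathcal E_n$, pilot means are within $K/\sqrt n$ of their expectations. This gives both containments. It also shows, with Lemma 1, that limit points of elements of $\hat{\mathcal H}$ and $\hat{\mathcal U}$ lie in $\mathcal H^\star$ and $\mathcal U^\star$. Compactness then gives the distance claims.

Let $h\in\hat{\mathcal H}$. By construction, $\mathbb E[m_h]-\bar\theta\ge-2K/\sqrt n$. For a fixed $q_0\in\mathcal Q^\star\cap\operatorname{span}\mathcal Q$, (2) gives $\mathbb E[m_h]-\bar\theta\le-\mathbb E[q_0\rho_h]=O(n^{-1/2})$.

Given $u\in\hat{\mathcal U}$, choose $(a',q')\in\mathcal U^\star$ at distance $o(1)$. Then

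$$
\begin{aligned}
\sqrt n\,\mathbb E[f_{h,u}]+at&=\sqrt n\,\mathbb E[a(m_h-\bar\theta)+q\rho_h]\\
&\le\sqrt n\,|a-a'|\,|\mathbb E[m_h]-\bar\theta|+\sqrt n\,|\mathbb E[(q-q')\rho_h]|=o(1),
\end{aligned}
$$

again by (2). The first line vanishes when $h\in\mathcal H^\star$. ∎

## D Proofs for Section 6

Here $\mathbb G_n$ is the empirical process of the main sample.

*Proof of Theorem 4.* Take any law with $\mathcal H_0\ne\emptyset$ and fix $h\in\mathcal H^\star$. Condition on a pilot sample in $\mathcal E_n$. Then $h\in\hat{\mathcal H}_0$. The bounded function $m_h+\hat q_h\rho_h$ has mean $\bar\theta$ and standard deviation $\sigma=\hat\sigma_h+O(n^{-1/4})$.

If $\sigma\ge n^{-1/4}$, the Berry–Esseen theorem gives $\Pr(\hat U<\bar\theta)\le\alpha-\kappa+O(n^{-1/4})$. Otherwise Chebyshev's inequality and the term $n^{-1/8}$ give the bound $O(n^{-1/4})$. Adding $\Pr(\mathcal E_n^c)\le\kappa$ proves honesty.

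Now fix $F$ as in the second claim. By Lemma 1, it suffices to work on $\{\Delta_n\le K'\}$ for each fixed $K'$. The function $q\mapsto\sup_h\mathbb E[m_h+q\rho_h]$ is at least $\bar\theta$, with equality exactly on $\mathcal Q^\star$. Therefore $\hat{\mathcal Q}$ eventually contains $\mathcal Q^\star\cap\mathcal Q$ and lies within $o(1)$ of it.

By (2), the drift $\sqrt{n_1}(\mathbb E[m_h+\hat q_h\rho_h]-\bar\theta)$ is at most $o(1)$ uniformly on $\hat{\mathcal H}_0$. By (2) and compactness, it tends to $-\infty$ uniformly outside any fixed neighborhood of $\mathcal H^\star$.

Suppose $h_n\to h\in\mathcal H^\star$. Every limit point of $\hat q_{h_n}$ minimizes $\|\psi_{h,q}\|$ over $\mathcal Q^\star\cap\mathcal Q$. The minimizing influence function $\psi_h$ is unique by convexity. Hence $m_{h_n}+\hat q_{h_n}\rho_{h_n}-\bar\theta\to\psi_h$ in $\mathcal L_2$. Asymptotic equicontinuity of $\mathbb G_n$ now gives the claimed inequality with

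$$
M_n=\sup_{h\in\mathcal H^\star}\{\mathbb G_n\psi_h+z_{1-\alpha+\kappa}\|\psi_h\|\}.
$$

The limit of $M_n$ follows from (F3). ∎

*Proof of Theorem 5.* We condition throughout on a pilot sample in $\mathcal E_n$. The objects $e$, $\Gamma$, $b_i$, $\hat\phi_k$, $\hat p_k$ and $\hat k$ are then fixed.

**Step 1: Gaussian approximation and choice of constants.** Fix $k$. The selected functions are $\epsilon_k$-separated, so $D$ is bounded in terms of $\epsilon_k$. Their pilot covariance matrix has bounded entries and determinant at least $\epsilon_k^{2D}$. So $\|\Gamma\|$ is bounded in terms of $\epsilon_k$ as well. Pilot and true covariances differ by $O(n^{-1/2})$. Hence, uniformly in $F$, $\theta$ and $i$,

$$
\operatorname{Cov}(e)=I_D+o(1),\qquad\operatorname{Cov}(f_i,e)=b_i+o(1),\qquad\operatorname{Var}(f_i-b_i^\top e)\le4\epsilon_k^2\tag{4}
$$

for large $n$.

Define $\mu_i$ as $Z_i$ is defined, with $\mathbb E$ in place of $\mathbb E_1$. Put $x=\Gamma(\mu_{i_1},\dots,\mu_{i_D})^\top$. Substituting $\sqrt{n_1}\,\mathbb E_1=\sqrt{n_1}\,\mathbb E+\mathbb G_n$ shows that $\phi^{(k)}$ is a Lipschitz function of $\mathbb G_n\in\ell^\infty(\mathcal F)$. Its Lipschitz constant depends on the tuning constants but not on $n$, $F$, $\theta$ or the pilot sample. By (F3), we may replace $\mathbb G_n$ by $\mathbb G$ at a uniform cost of $o(1)$ in rejection probability. We do so, and write $\zeta=\mathbb G(e)$.

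We choose the constants so that, for large $n$, the following hold with probability at least $1-\kappa$:

$$
\|\zeta\|\le\frac{B_k}6,\qquad\|X-x-\zeta\|\le\kappa\nu_k,\qquad\sup_i\big|(Z_i-b_i^\top X)-(\mu_i-b_i^\top x)\big|\le\frac1k.\tag{5}
$$

The choices are made in the following order.

- *Choice of $\epsilon_k$.* The residuals of the centered $f_i$, after projection on $e$ under $F$, have radius at most $2\epsilon_k$. Projection does not increase entropy. By (4), the projection coefficients are $b_i+o(1)$. So (F1) gives $\mathbb E\sup_i|\mathbb G(f_i)-b_i^\top\zeta|\lesssim\epsilon_k^{1-p/2}+o(1)$, with a constant independent of $D$. Take $\epsilon_k\le k^{-2}$ small enough that this supremum exceeds $1/(2k)$ with probability at most $\kappa/3$.

- *Choice of $B_k$ and $\nu_k$.* Take $B_k\ge6k$ so that the first bound in (5) fails with probability at most $\kappa/3$. Take $\nu_k\in(0,1]$ so that $\mathcal N(0,I_D)$ and $\mathcal N(0,(1+\nu_k^2)I_D)$ are within $\kappa$ in total variation for every possible $D$.

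- *Choice of $r_k$.* The quantity $|Z_i-\mu_i-\mathbb G(f_i)|$ is at most the oscillation of $\mathbb G$ over pairs in $\mathcal F$ at distance $O(r_k)+o(1)$. By (F1), that oscillation has expectation $O(r_k^{1-p/2})+o(1)$. The norms of $\Gamma$ and of the $b_i$ are already bounded. So a small $r_k>0$ gives the last two bounds in (5), outside a further event of probability $\kappa/3$.

Finally, let $k_n\le\log n$ tend to infinity slowly enough that the conclusions of this step hold uniformly over $k\le k_n$.

The function $\tilde\phi_k$ is $1/\nu_k$-Lipschitz. With $\xi\sim\mathcal N(0,I_D)$, (4), (5) and the choice of $\nu_k$ give

$$
\big|\mathbb E\tilde\phi_k(X)-\mathbb E\hat\phi_k(x+\xi)\big|\le3\kappa+o(1).\tag{6}
$$

The same bound holds with $\tilde\phi_k(X)$ multiplied by the indicator of (5), because the failure of (5) is already counted in it.

**Step 2: Honesty.** Let $\theta\le\bar\theta(F)$ and $h\in\mathcal H^\star$. Then $h\in\hat{\mathcal H}$ and $\mathbb E[f_{h,u}]\ge0$ for all $u$. Thus $\mu_{h,u}\ge at_n$. There are three cases.

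- If $\|x\|>B_k$, then (5) gives $\|X\|\ge2B_k/3$, so $\phi^{(k)}=0$ on that event.
- If $\sup_i|\mu_i-b_i^\top x|>3/k$, then (5) gives $R>2/k$, so again $\phi^{(k)}=0$.
- Otherwise $b_{h,u}^\top x\ge at_n-3/k$ for all $u\in\hat{\mathcal U}$. Then $x\in\hat N_k$, and (6) applies.

In each case the conditional rejection probability is at most $\alpha'+3\kappa+o(1)$, uniformly over $k\le k_n$. This includes $k=\hat k$. Adding $\Pr(\mathcal E_n^c)\le\kappa$ proves honesty.

For the remaining steps, fix $F$ satisfying Assumptions 2 and 3, and let $\theta=\bar\theta+t/\sqrt n$. Put $t'=t\sqrt{1-\kappa}=\lim t_n$. Write $\pi'$ for $\pi$ at level $\alpha'$, and set $p^\star=\pi'(N_{t'})$.

**Step 3: Power at a fixed resolution.** Fix $k$. By Lemma 2, for large $n$ each neighborhood in the definition of $\mu_i$ contains a point of $\mathcal H^\star$. The same lemma then gives $0\le\mu_i\le o(1)$ uniformly, so $x\to0$. On the event (5), both cutoff factors are therefore $1-o(1)$. By (6) and the remark after it, the conditional power satisfies

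$$
\mathbb E\phi^{(k)}\ge\hat p_k-3\kappa-o(1).\tag{7}
$$

**Step 4: A lower bound on $\hat p_k$.** Fix $k$. Take $y\in\hat N_k$, with $h$ as in the definition of that set. Choose $h^\circ\in\mathcal H^\star$ within $o(1)$ of $h$, and put $s=y^\top(e-\mathbb Ee)$. By (4) and $\|y\|\le B_k$, for large $n$,

$$
\langle f_{h^\circ,u},s\rangle\ge at'-4/k\qquad\forall u\in\mathcal U^\star .
$$

For $q\in\mathcal Q^\star\cap\operatorname{span}\mathcal Q$, apply this to $u=(1,q)/\max(1,\|q\|_{\mathcal Q})$. It follows that $s\in N_{t'}^{4/k}$.

Take any test of level $\alpha'$ on $N_{t'}^{4/k}$, and replace it by its conditional expectation given $\mathbb Y(e)$ under $s=0$. This leaves its rejection probability unchanged at every $s$ in the span of the centered $e$, since those likelihood ratios depend only on $\mathbb Y(e)$. By (4), the law of $\mathbb Y(e)$ under the shift above is within $o(1)$ of $\mathcal N(y,I_D)$ in total variation. After rescaling, we have a competitor to $\hat\phi_k$. Hence

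$$
\hat p_k\ge\pi'(N_{t'}^{4/k})-o(1).
$$

By Theorem 2(b), every sufficiently large fixed $k$ satisfies

$$
\hat p_k\ge p^\star-\kappa/3-o(1).\tag{8}
$$

**Step 5: The selected resolution stays bounded.** By Lemmas 4 and 5(b), there are $s_1,\dots,s_J\in\mathcal S_{t'}$ with $\pi'(\{s_1,\dots,s_J\})\le p^\star+\kappa/3$. Fix an integer $k_0\ge\max_j\|s_j\|$, and consider $k_0\le k\le k_n$.

Let $(s_j,\tau_j)$ be feasible at $h_j\in\mathcal H^\star\subseteq\hat{\mathcal H}$, with $\tau_j>t'$. Put $y_j=\mathbb E[es_j]$. By (4), $\|y_j\|\le2\|s_j\|\le B_k$. For $u\in\hat{\mathcal U}$, the expectation on the right of (3) is at most $O(n^{-1/4})$. So (3) and (4) give, for large $n$,

$$
b_{h_j,u}^\top y_j\ge a\tau_j-O(n^{-1/4})-2\epsilon_k\|s_j\|\ge at_n-3/k .
$$

Thus $y_j\in\hat N_k$. In the Gaussian experiment, $\hat\phi_k(\mathbb Y(e))$ therefore has level $\alpha'+o(1)$ at each $s_j$, and power $\hat p_k+o(1)$. Rescaling gives

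$$
\max_{k_0\le k\le k_n}\hat p_k\le p^\star+\kappa/3+o(1).\tag{9}
$$

Fix $k_1\ge k_0$ satisfying (8). If $\hat p_k$ is maximized at some $k<k_0$, then $\hat k<k_0$. Otherwise (8) and (9) show that $k_1$ meets the selection criterion for large $n$. In both cases, $\hat k\le k_1$ and $\hat p_{\hat k}\ge\hat p_{k_1}-\kappa\ge p^\star-2\kappa$.

**Step 6: Conclusion.** Since $\hat k\le k_1$, inequality (7) applies at $\hat k$. The conditional power is at least $p^\star-5\kappa-o(1)$. Removing the conditioning on $\mathcal E_n$ costs at most $\kappa$. Rescaling gives $p^\star\ge\pi_F(t')-4\kappa/\alpha$.

The function $\pi_F$ is nondecreasing, $t'\ge(1-\eta)t$, and $6\kappa+4\kappa/\alpha\le\eta$. This proves the power bound.

Lastly, by Lemma 3(a), every point of $N_{(1-\eta)t}$ is within $\eta t/c_F$ of $N_t$. Rescaling gives $\pi_F(t)-\pi_F((1-\eta)t)\le\eta t/(\alpha c_F)$, which proves the final claim. ∎
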